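# Correcting and Simplifying the Analysis of PageRank Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Chung and Tsiatas says that their PageRank clustering algorithm succeeds with high probability on every clusterable graph. We show that this is false as stated. We then give a short, self-contained proof of all its conclusions under an additional eigenvalue hypothesis. For connected graphs, this hypothesis holds if expansion is measured inside the clusters and the factor $\log n$ in the definition of clusterability is replaced by a suitable multiple of $\sqrt n$. No function of smaller order suffices.

## 1. Introduction

A clustering method based on diffusion has to decide how far the diffusion should spread. The algorithm *PageRank-clusteringA* of [Chung and Tsiatas 12] decides this automatically. It takes the PageRank jumping constant $\alpha$ to be a critical point of a variance measure $\Phi$, and then samples cluster centers at random. Its published analysis uses escape probabilities, Dirichlet PageRank, and mixing estimates of Lovász–Simonovits type. A variant of the algorithm is studied experimentally in [Glover et al. 22], but we know of no later proof or correction of its guarantee.

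Other clustering methods have been analyzed by comparing expansion inside a cluster with expansion out of it [Zhu et al. 13, Oveis Gharan and Trevisan 14]. The closest arguments to ours are in [Czumaj et al. 15] and [Peng et al. 17]. The first splits distances between random walks at the $k$th Laplacian eigenvalue. The second compares cluster indicators with the first $k$ eigenvectors.

In this paper we apply such spectral ideas to the Chung–Tsiatas algorithm. **We do not prove their theorem at its stated strength, because it is false:** there are clusterable graphs on which the algorithm returns nothing. We prove a corrected theorem and show that its extra hypothesis is close to necessary. The proof writes each variance measure as a squared distance between matrices. Minimizing a continuous function then gives $\alpha$, one expectation gives the centers, and the triangle inequality gives the rest. No lemma of the original paper is used.

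Sections 2 and 3 set up the matrix formulas, and Section 4 states the algorithm and the results. The corrected theorem is proved in Sections 5 and 6. Section 7 gives the counterexamples and shows what remains true under the original hypotheses.

## 2. Preliminaries

Let $G=(V,E)$ be a graph on $n$ vertices, none isolated, with adjacency matrix $A$, degrees $d_v$, and diagonal degree matrix $D$. Write $\operatorname{vol}(S)=\sum_{v\in S}d_v$ and $\pi(v)=d_v/\operatorname{vol}(V)$. Let $e(S,T)$ count the edges between $S$ and $T$. The *Cheeger ratio* of $S$ is $e(S,\bar S)/\min\{\operatorname{vol}(S),\operatorname{vol}(\bar S)\}$. Vectors are rows, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

The normalized Laplacian $\mathcal L=I-D^{-1/2}AD^{-1/2}$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$. Fix orthonormal eigenvectors $f_1,\dots,f_n$ with $f_1(v)=\sqrt{\pi(v)}$. For $x=gD^{1/2}$ we have
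$$x\mathcal Lx^T=\sum_{\{u,v\}\in E}(g(u)-g(v))^2. \tag{2.1}$$

For $\alpha\in(0,1)$ and a distribution $s$, the *personalized PageRank vector* is defined by
$$\rho(\alpha,s)=\alpha s+(1-\alpha)\rho(\alpha,s)W,\qquad W=(I+D^{-1}A)/2.$$
A vertex is identified with the distribution concentrated on it. Throughout, we put
$$t=\frac{2\alpha}{1-\alpha},\qquad M=t(tI+\mathcal L)^{-1},\qquad r_j=\frac{t}{t+\lambda_j}.$$
Thus $M$ is symmetric with eigenvalues $1=r_1\ge\dots\ge r_n>0$, and
$$1-r_j\le\lambda_j/t,\qquad r_j\le t/\lambda_j. \tag{2.2}$$
Substituting $W=D^{-1/2}(I-\mathcal L/2)D^{1/2}$ gives the familiar description of PageRank as a Green's function (see [Chung 10]):
$$\rho(\alpha,s)D^{-1/2}=sD^{-1/2}M. \tag{2.3}$$

## 3. Variance Measures as Matrix Distances

The *PageRank distance* between distributions $p$ and $q$ is
$$\operatorname{dist}_\alpha(p,q)=\|(\rho(\alpha,p)-\rho(\alpha,q))D^{-1/2}\|.$$
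Given a family $C$ of $k$ distributions, called *centers*, assign each vertex $v$ to a nearest center $c_v$. The resulting classes are the *Voronoi regions*. The four measures of Chung and Tsiatas are
$$\begin{aligned}
\mu(C)&=\sum_v d_v\operatorname{dist}_\alpha(v,c_v)^2,&
\Psi_\alpha(C)&=\sum_v d_v\operatorname{dist}_\alpha(c_v,\pi)^2,\\
\Phi(\alpha)&=\sum_v d_v\operatorname{dist}_\alpha(v,\rho(\alpha,v))^2,&
\Psi(\alpha)&=\sum_v d_v\operatorname{dist}_\alpha(\rho(\alpha,v),\pi)^2.
\end{aligned}$$
Their paper also defines a distance between distributions by averaging over pairs of vertices. We follow the norm formulas that it displays for these measures and uses in its proofs. By convexity, averaging could only increase $\mu$ and $\Phi$.

Let $J=f_1^Tf_1$, and let $Z$ be the matrix whose row $v$ is $\sqrt{d_v}\,\rho(\alpha,c_v)D^{-1/2}$. By (2.3), replacing $c_v$ in this expression by $v$, $\rho(\alpha,v)$, or $\pi$ gives row $v$ of $M$, $M^2$, or $J$, respectively. Hence
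$$\begin{aligned}
\mu(C)&=\|M-Z\|^2,&\Psi_\alpha(C)&=\|Z-J\|^2,\\
\Phi(\alpha)&=\|M-M^2\|^2,&\Psi(\alpha)&=\|M^2-J\|^2.
\end{aligned}\tag{3.1}$$
In particular, since $t\,dr_j/dt=r_j(1-r_j)$,
$$\Phi=\sum_j r_j^2(1-r_j)^2,\qquad t\frac{d\Phi}{dt}=2\sum_j r_j^2(1-r_j)^2(1-2r_j). \tag{3.2}$$

## 4. The Clustering Algorithm and Its Guarantee

> **Algorithm: PageRank-clusteringA** [Chung and Tsiatas 12]
>
> Input: $G,k,\epsilon$. For each root $\alpha\in(0,1)$ of $\Phi'$:
>
> 1. Discard $\alpha$ if $\Phi(\alpha)>\epsilon$ or $\Psi(\alpha)<k-2-\epsilon$.
> 2. Draw $N$ independent samples, each consisting of $k$ independent vertices $v_1,\dots,v_k$ with distribution $\pi$. Each sample gives centers $C=(\rho(\alpha,v_i))_{i\le k}$.
> 3. Accept $(\alpha,C)$ if $|\mu(C)-\Phi(\alpha)|\le\epsilon$ and $|\Psi_\alpha(C)-\Psi(\alpha)|\le\epsilon$.
>
> Output an accepted pair and its Voronoi regions, if there is one.

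The printed pseudocode tests $\Psi(\alpha)>k+2+\epsilon$ in place of $\Psi(\alpha)<k-2-\epsilon$, apparently by a misprint. Our numbered results hold with either test. The pseudocode also leaves open the order in which roots and samples are examined. We choose the accepted pair minimizing $\max\{\mu(C),|\Psi_\alpha(C)-(k-1)|\}$. Arbitrary orders are discussed in Section 6.

A graph is *$(k,h,\beta,\epsilon)$-clusterable* if it has a partition $S_1,\dots,S_k$ with the following properties.

- **(C1)** The Cheeger ratio of each $S_i$ is at most $h$.
- **(C2)** $\operatorname{vol}(S_i)\ge\beta\operatorname{vol}(V)/k$ for each $i$, where $\beta>0$.
- **(C3)** If $T\subset S_i$ is nonempty and $\operatorname{vol}(T)\le(1-\epsilon)\operatorname{vol}(S_i)$, then its Cheeger ratio is at least $(8\sqrt{\beta/k}/\epsilon)\sqrt{h\log n}$.

Call $\alpha$ *admissible* if $\epsilon\ge hk/(2\alpha\beta)$. Since $\beta\le1$ and $t\ge2\alpha$, admissibility implies
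$$kh/t\le\epsilon. \tag{4.1}$$

The main theorem of [Chung and Tsiatas 12] assumes that $G$ is clusterable, $\epsilon\in(0,1)$, and $\alpha$ is admissible. It asserts that with high probability the algorithm returns centers $C$ with
$$\Phi(\alpha)\le\epsilon,\qquad\Psi_\alpha(C)>k-2-\epsilon,\qquad\mu(C)\le\min_{C'}\mu(C')+\epsilon. \tag{4.2}$$
This fails whether $\alpha$ is prescribed or chosen by the algorithm.

**Theorem 4.1.** *Fix $k\ge2$ and $\epsilon\in(0,1)$. There are arbitrarily large connected regular $(k,h,1,\epsilon)$-clusterable graphs for which $\alpha=1/2$ is admissible and:*

1. *$\Phi(\alpha)>1$ at every root $\alpha\in(0,1)$ of $\Phi'$, and at every admissible $\alpha\le1/2$;*
2. *$\mu(C)>2$ for every admissible $\alpha$ and every choice of $k$ centers.*

*In particular, the algorithm returns nothing on these graphs.*

Every accepted pair has $\mu(C)\le2\epsilon$. So by part 2, it would not help to try admissible values of $\alpha$ other than roots.

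The quantity missing from the original hypotheses is
$$\kappa=kh\sigma,\qquad\text{where }\ \sigma=\Big(\sum_{j>k}\lambda_j^{-2}\Big)^{1/2}.$$
The original algorithm uses $c\log n$ samples for an unspecified $c$. We take $N=\lceil3(3/\beta)^k\ln n\rceil$.

**Theorem 4.2.** *Let $k<n$ and $\epsilon\in(0,1)$. Suppose that (C1) and (C2) hold, and that*
$$\lambda_k>0,\qquad\kappa\le\frac{\epsilon^2}{200k}. \tag{4.3}$$
*Then with probability at least $1-1/n$ the algorithm returns a pair $(\alpha,C)$ with*
$$\Phi(\alpha)\le\epsilon,\qquad|\Psi_\alpha(C)-(k-1)|\le\epsilon,\qquad\mu(C)\le\epsilon.$$
*In particular, all of (4.2) holds.*

Here $\alpha$ is the root found by the algorithm. Neither admissibility nor (C3) is assumed. The theorem also has a combinatorial form resembling the original statement.

**Corollary 4.3.** *Let $G$ be connected, $2\le k<n$, and $\epsilon\in(0,1)$. The conclusion of Theorem 4.2 holds under (C1), (C2), and the following condition.*

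- **(C3′)** *If $T\subset S_i$ and $\operatorname{vol}(T)\le\operatorname{vol}(S_i)/2$, then $e(T,S_i\setminus T)\ge\phi\operatorname{vol}(T)$, where $\phi=(20k/\epsilon)\sqrt{h\sqrt n}$.*

For small $\epsilon$, hypothesis (4.3) is necessary for success at an admissible $\alpha$, up to a factor $800k$.

**Proposition 4.4.** *Let $k<n$ and $\epsilon\le1/18$, and assume (C1) and (C2). If the algorithm accepts a pair whose $\alpha$ is admissible, then $\lambda_k>0$ and $\kappa\le4\epsilon^2$.*

## 5. Two Facts about the Cluster Projection

Let $\Pi$ be the orthogonal projection onto the span of the orthonormal vectors $\mathbf 1_{S_i}D^{1/2}/\sqrt{\operatorname{vol}(S_i)}$. Its $(u,v)$ entry is $\sqrt{d_ud_v}/\operatorname{vol}(S_i)$ if $u$ and $v$ lie in the same $S_i$, and zero otherwise. The weights $w_j=\|f_j\Pi\|^2$ lie in $[0,1]$ and sum to $k$.

The first lemma combines Ky Fan's principle with the argument for [Peng et al. 17, Theorem 1.1(1)].

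**Lemma 5.1.** *Under (C1),*
$$\sum_{j\le k}\lambda_j\le\sum_jw_j\lambda_j\le kh,\qquad\lambda_{k+1}\sum_{j\le k}(1-w_j)\le kh.$$

*Proof.* By (2.1),
$$\sum_jw_j\lambda_j=\operatorname{tr}(\Pi\mathcal L)=\sum_i\frac{e(S_i,\bar S_i)}{\operatorname{vol}(S_i)}\le kh.$$
Among weights in $[0,1]$ with sum $k$, the left side is smallest when the first $k$ weights equal 1. The last assertion follows from $\sum_{j\le k}(1-w_j)=\sum_{j>k}w_j$. ∎

The second lemma adapts the standard computation of the cost of a randomly sampled $k$-means center (see [Arthur and Vassilvitskii 07]).

**Lemma 5.2.** *For each $i$, draw $v_i$ from $\pi$ conditioned on $S_i$, and let $C=(\rho(\alpha,v_i))_{i\le k}$. Then*
$$\mathbb E\,\mu(C)\le\Phi(\alpha)+2\sum_j(1-w_j)r_j^3.$$

*Proof.* Assigning all of $S_i$ to the $i$th center can only increase the cost. Write $B_v$ for row $v$ of a matrix $B$. Using (2.3) and expanding the square, we get
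$$\begin{aligned}
\mathbb E\,\mu(C)&\le\sum_i\sum_{u,v\in S_i}\frac{d_ud_v}{\operatorname{vol}(S_i)}\left\|\frac{M_v}{\sqrt{d_v}}-\frac{(M^2)_u}{\sqrt{d_u}}\right\|^2\\
&=\operatorname{tr}M^2+\operatorname{tr}M^4-2\operatorname{tr}(\Pi M^3)\\
&=\Phi(\alpha)+2\operatorname{tr}\big((I-\Pi)M^3\big).
\end{aligned}$$
Evaluating the last trace in the basis $(f_j)$ gives the claim. ∎

## 6. Analyzing the Algorithm

The next two lemmas assume the hypotheses of Theorem 4.2. We first find a root and then a sample.

**Lemma 6.1.** *There is a root $\alpha$ of $\Phi'$ with $\lambda_k<t<\lambda_{k+1}$ and $\Phi(\alpha)\le2\kappa$.*

*Proof.* By (2.2), (3.2), and Lemma 5.1, for every $t>0$,
$$\Phi\le\sum_{j\le k}(\lambda_j/t)^2+\sum_{j>k}(t/\lambda_j)^2\le(kh/t)^2+(t\sigma)^2.$$
At $t_0=\sqrt{kh/\sigma}$ the right side is $2\kappa<1/16$. Since $\kappa<1$, we also have
$$\lambda_k\le kh<t_0<1/\sigma\le\lambda_{k+1}.$$
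At either endpoint of $[\lambda_k,\lambda_{k+1}]$ some $r_j$ equals $1/2$, so $\Phi\ge1/16$ there. The minimum of $\Phi$ over this interval is therefore attained in the interior, and is at most $2\kappa$. As $dt/d\alpha>0$, the minimizer gives a root of $\Phi'$. ∎

Fix this root. Then $r_j>1/2$ for $j\le k$ and $r_j<1/2$ for $j>k$.

**Lemma 6.2.** *With probability at least $1-1/n$, one of $N$ samples at this root has $\mu(C)\le18\kappa$.*

*Proof.* By (C2), a sample meets every cluster with probability at least $k!(\beta/k)^k\ge(\beta/3)^k$. Conditioned on this event, it has the distribution in Lemma 5.2, up to order.

Lemma 5.1 gives $\sum_{j\le k}(1-w_j)\le kh/\lambda_{k+1}\le\kappa$. For $j>k$ we have $r_j^3\le2r_j^2(1-r_j)^2$. The conditional expectation of $\mu(C)$ is therefore at most
$$\Phi+2(\kappa+2\Phi)\le12\kappa.$$
By Markov's inequality, $\mu(C)\le18\kappa$ with conditional probability at least $1/3$. So all $N$ samples fail with probability at most $\exp(-N(\beta/3)^k/3)\le1/n$. ∎

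*Proof of Theorem 4.2.* Take $\alpha$ and $C$ from the two lemmas, and put $a=\sqrt{2\kappa}\le\epsilon/(10\sqrt k)$. Then $\Phi(\alpha)\le a^2$ and $\mu(C)\le9a^2$, so both lie in $[0,\epsilon]$.

Let $Q$ be the orthogonal projection onto the span of $f_1,\dots,f_k$. Then
$$\|M-Q\|^2=\sum_j\min\{r_j,1-r_j\}^2\le4\Phi(\alpha).$$
Thus $M^2$, $Q$, and $Z$ lie within distances $a$, $2a$, and $3a$ of $M$, respectively. By (3.1), their distances from $J$ are
$$\sqrt{\Psi(\alpha)},\qquad\sqrt{k-1},\qquad\sqrt{\Psi_\alpha(C)}.$$
By the triangle inequality, any two of these numbers differ by at most $5a$. Since $5a<1/(2\sqrt k)<\sqrt k-\sqrt{k-1}$, all three are at most $\sqrt k$. Their squares therefore differ pairwise by at most $10a\sqrt k\le\epsilon$.

The bound $|\Psi(\alpha)-(k-1)|\le\epsilon$ does not depend on the sample, so $\alpha$ survives either version of step 1. The pair $(\alpha,C)$ passes step 3 and satisfies
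$$\max\{\mu(C),|\Psi_\alpha(C)-(k-1)|\}\le\epsilon.$$
The output minimizes this maximum among accepted pairs, and has $\Phi\le\epsilon$ by step 1. ∎

The rule for choosing among accepted pairs affects only constants. With step 1 as displayed, every accepted pair has $\mu(C)\le2\epsilon$ and $\Psi_\alpha(C)\ge k-2-2\epsilon$. So if (4.3) holds for $\epsilon/3$, running the algorithm with tolerance $\epsilon/3$ gives (4.2) in any order of examination.

*Proof of Corollary 4.3.* We run the usual proof of Cheeger's inequality (see [Chung 97]) inside each cluster. Fix $i$, let vertex sums range over $S_i$, and let $\mathcal E(g)=\sum(g(x)-g(y))^2$, summed over the edges inside $S_i$.

Suppose that $\sum d_vg(v)=0$. Let $m$ be a degree-weighted median of $g$ on $S_i$, and let $u$ be the positive or the negative part of $g-m$. Integrating (C3′) over the level sets of $u^2$ and applying Cauchy–Schwarz gives
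$$\phi\sum d_vu(v)^2\le\sum_{\substack{\{x,y\}\in E\\x,y\in S_i}}|u(x)^2-u(y)^2|\le\Big(2\mathcal E(u)\sum d_vu(v)^2\Big)^{1/2}.$$
Hence $\mathcal E(u)\ge(\phi^2/2)\sum d_vu(v)^2$. Adding the bounds for the two parts yields
$$\mathcal E(g)\ge\frac{\phi^2}2\sum d_v(g(v)-m)^2\ge\frac{\phi^2}2\sum d_vg(v)^2.$$

Summing over the clusters and using (2.1), we find $x\mathcal Lx^T\ge(\phi^2/2)\|x\|^2$ whenever $x\Pi=0$. These vectors form a subspace of codimension $k$, so $\lambda_{k+1}\ge\phi^2/2$. Therefore
$$\kappa\le2kh\sqrt n/\phi^2=\epsilon^2/(200k).$$
Connectivity gives $\lambda_k>0$, so Theorem 4.2 applies. ∎

## 7. Counterexamples and Limits of the Guarantee

We use the standard spectral lower bound for $k$-means (see [Drineas et al. 04]).

**Lemma 7.1.** *Any $k$ centers satisfy $\mu(C)\ge\sum_{j>k}r_j^2$.*

*Proof.* The matrix $Z$ has rank at most $k$, so $ZP=Z$ for some orthogonal projection $P$ of rank $k$. Then
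$$\|M-Z\|^2\ge\|M(I-P)\|^2=\sum_j(1-\|f_jP\|^2)r_j^2\ge\sum_{j>k}r_j^2,$$
because the numbers $\|f_jP\|^2$ lie in $[0,1]$ and sum to $k$. ∎

*Proof of Theorem 4.1.* Let $p>k$ be large and let $q=64p$. Take $V=[k]\times[p]\times[q]$, and join two distinct vertices when they agree in the first or the second coordinate. This graph is connected and has $n=64kp^2$ vertices. It is regular of degree $d=q(p+k-1)-1$, and $pq\le d\le2pq$.

The first coordinate divides $V$ into $k$ cliques $S_i$ of equal volume, each with Cheeger ratio $h=q(k-1)/d\le k/p$. If $T\subset S_i$ and $|T|\le(1-\epsilon)|S_i|$, then
$$e(T,S_i\setminus T)\ge\epsilon pq|T|\ge(\epsilon/2)\operatorname{vol}(T). \tag{7.1}$$
Since $h\log n\to0$, for large $p$ the graph is $(k,h,1,\epsilon)$-clusterable and $\alpha=1/2$ is admissible.

With $U_m$ denoting the $m\times m$ all-ones matrix,
$$A+I=(I_k\otimes U_p+U_k\otimes I_p-I_k\otimes I_p)\otimes U_q.$$
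Consequently $d\mathcal L$ has the eigenvalue $0$ once and the eigenvalue $qk$ exactly $k-1$ times. Its other eigenvalues are $qp$, $q(p+k-1)$, and $q(p+k)$. In particular,
$$1/p\le\lambda_2\le kh,\qquad1/2\le\lambda_j\le2\quad(j>k).$$

If $t<1/p$, then $r_j<1/2$ for all $j\ge2$, so $\Phi'>0$ by (3.2). If $t>2$, then all $r_j>1/2$, so $\Phi'<0$. Every root therefore has $t\in[1/p,2]$. By (4.1), so does every admissible $\alpha\le1/2$. In this range, for $j>k$,
$$r_j(1-r_j)=\frac{t\lambda_j}{(t+\lambda_j)^2}\ge\frac14\min\Big\{\frac t{\lambda_j},\frac{\lambda_j}t\Big\}\ge\frac1{8p}.$$
Hence $\Phi\ge(n-k)/(64p^2)>1$, proving part 1.

Every admissible $\alpha$ has $t\ge1/p$, and thus $r_j\ge1/(3p)$ for all $j$. Lemma 7.1 gives $\mu(C)\ge(n-k)/(9p^2)>2$, proving part 2. ∎

Allowing the endpoints $\alpha=0,1$ does not rescue the original statement. At $\alpha=1$ we have $M=I$ and $\mu(C)\ge n-k$. At $\alpha=0$ every PageRank vector is $\pi$, so $\Psi_\alpha(C)=0$, which violates (4.2) for $k\ge3$.

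These graphs also refute [Chung and Tsiatas 12, Lemma 6.2], which asserts $\Phi(\alpha)\le\epsilon$ for admissible $\alpha$. The last step of its proof bounds a $\chi^2$-type distance above by a function of total variation distance alone, and no such bound holds in general.

Condition (C3′) differs from (C3) in two main ways, and both are needed.

*The order $\sqrt n$.* The graphs above have $h\sqrt n\le8k^{3/2}$. Applying (7.1) with $1/2$ in place of $\epsilon$ shows that their internal expansion is at least $1/4$. So for large $p$ they satisfy (C3′) with $\sqrt n$ replaced by any function that is $o(\sqrt n)$.

*Counting only internal edges.* Join two copies of $K_m$ by a path with $2m$ internal vertices. Put one clique in each cluster, and assign the path vertices alternately so that every path edge crosses the partition. Then $n=4m$, $\beta=1$, and $h\sim2/m$. In a set $T$ as in (C3), every vertex sends at least an $\epsilon-o(1)$ fraction of its edges out of $T$. So the Cheeger ratio of $T$ far exceeds $\sqrt{h\sqrt n}$.

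However, five tent functions on separated stretches of the path, each of length $\Theta(m)$, give $\lambda_5=O(m^{-2})$ by (2.1). Every admissible $\alpha$ has $t\ge h$, so $r_3,r_4,r_5=1-o(1)$. By Lemma 7.1, $\mu(C)\ge3-o(1)$, and no pair with admissible $\alpha$ is accepted.

*Proof of Proposition 4.4.* Acceptance gives $\mu(C)\le2\epsilon\le1/9$. By Lemma 7.1, $r_j\le1/3$ for $j>k$. For these $j$, the identity $r_j=(t/\lambda_j)(1-r_j)$ gives
$$r_j^2(1-r_j)^2(1-2r_j)\ge\frac{16}{243}\Big(\frac t{\lambda_j}\Big)^2\ge\frac1{16}\Big(\frac t{\lambda_j}\Big)^2.$$
Since $\Phi'(\alpha)=0$, equation (3.2) implies
$$\frac{t^2\sigma^2}{16}\le\sum_{j\le k}r_j^2(1-r_j)^2(2r_j-1)\le\sum_{j\le k}\Big(\frac{\lambda_j}t\Big)^2\le\Big(\frac{kh}t\Big)^2.$$
Thus $\lambda_k>0$, and by (4.1), $\kappa=(kh/t)(t\sigma)\le4(kh/t)^2\le4\epsilon^2$. ∎

Finally, the original hypotheses do imply a separation bound and near-optimality of the given partition, although the algorithm may fail to find it.

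**Proposition 7.2.** *Assume (C1) and (C2), and let $\alpha$ be admissible. Then $\Psi(\alpha)\ge k-1-4\epsilon$. Moreover, assigning each $S_i$ to the center $\pi(\,\cdot\mid S_i)$ has cost at most $\min_C\mu(C)+2\epsilon$.*

*Proof.* For an integer $\ell\ge1$, inequality (2.2) gives $r_j^\ell\ge1-\ell\lambda_j/t$. By Lemma 5.1 and (4.1),
$$\sum_jw_jr_j^\ell\ge k-\ell\epsilon.$$
Taking $\ell=4$ gives $\Psi(\alpha)=\sum_jr_j^4-1\ge k-1-4\epsilon$.

The stated assignment corresponds to $Z=\Pi M$. Taking $\ell=2$, its cost is
$$\|(I-\Pi)M\|^2=\sum_j(1-w_j)r_j^2\le\sum_{j>k}r_j^2+2\epsilon.$$
Lemma 7.1 completes the proof. ∎

## References

[Arthur and Vassilvitskii 07] D. Arthur and S. Vassilvitskii. "k-means++: The Advantages of Careful Seeding." In *Proceedings of SODA 2007*, pp. 1027–1035.

[Chung 97] F. Chung. *Spectral Graph Theory.* American Mathematical Society, 1997.

[Chung 10] F. Chung. "PageRank as a Discrete Green's Function." *Geometry and Analysis I*, ALM 17 (2010), 285–302.

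[Chung and Tsiatas 12] F. Chung and A. Tsiatas. "Finding and Visualizing Graph Clusters Using PageRank Optimization." *Internet Mathematics* 8:1–2 (2012), 46–72.

[Czumaj et al. 15] A. Czumaj, P. Peng, and C. Sohler. "Testing Cluster Structure of Graphs." In *Proceedings of STOC 2015*. arXiv:1504.03294.

[Drineas et al. 04] P. Drineas, A. Frieze, R. Kannan, S. Vempala, and V. Vinay. "Clustering Large Graphs via the Singular Value Decomposition." *Machine Learning* 56 (2004), 9–33.

[Glover et al. 22] C. Glover, T. Jones, M. Kempton, and A. Oveson. "Effects of Backtracking on PageRank." arXiv:2211.13353, 2022.

[Oveis Gharan and Trevisan 14] S. Oveis Gharan and L. Trevisan. "Partitioning into Expanders." In *Proceedings of SODA 2014*.

[Peng et al. 17] R. Peng, H. Sun, and L. Zanetti. "Partitioning Well-Clustered Graphs: Spectral Clustering Works!" *SIAM Journal on Computing* 46:2 (2017), 710–743. arXiv:1411.2021.

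[Zhu et al. 13] Z. A. Zhu, S. Lattanzi, and V. Mirrokni. "Local Graph Clustering Beyond Cheeger's Inequality." arXiv:1304.8132, 2013.
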